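\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{url}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Constant-Factor Approximation for Uniform Capacitated $k$-Median: Application to Balanced Doubly Stochastic Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study clustering into at most $k$ groups of bounded mass. For metric costs this is the uniform capacitated $k$-median problem. Its best known polynomial-time approximation ratio has been $O(\log k)$, and constant ratios have required extra centers, extra capacity, or time exponential in $k$. We give a deterministic polynomial-time constant-factor approximation that violates neither constraint. The main step treats a clustering as a flow modulo one and rounds a guessed vector of edge loads through a hierarchy in which all distance scales share one budget. A Lagrangian step then recovers the exact number of centers. For clusters of equal size, the guarantee extends to every fixed power of the distance, including balanced $k$-means. As a consequence, metric transport costs can be minimized globally, within a constant factor and at every rank, over shared-marginal factorizations $W=U\diag(g)^{-1}V^\top$ with bounded latent mass.
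\end{abstract}

\section{Introduction}
\label{sec:intro}
Doubly stochastic (DS) clustering represents a partition by a nonnegative matrix with unit row and column sums~\cite{Zass,Yang}. Hu~\cite{Hu} studies the low-rank model
\begin{equation}
\label{eq:factor}
W=U\diag(g)^{-1}V^\top,
\end{equation}
whose nonnegative factors have $k$ columns and satisfy
\begin{equation}
\label{eq:marginals}
U\ones=a,\qquad V\ones=b,\qquad U^\top\ones=V^\top\ones=g.
\end{equation}
The case $a=b=\ones$ gives a DS graph, and general marginals give low-rank optimal transport (OT)~\cite{Forrow,Scetbon}. The exact projection in~\cite{Hu} keeps every iterate feasible and leads to a stationarity guarantee. It does not say how good the resulting clustering is.

Global guarantees depend on how the latent mass $g$ is treated. When $g$ is free, constant-factor approximations for metric and kernel costs follow from ordinary $k$-median and $k$-means~\cite{Schmidt}. A free $g$, however, allows one cluster to absorb almost all samples. Balanced models therefore impose $g\le u\ones$ or prescribe a uniform $g$.

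With this constraint and a metric cost, the problem contains uniform capacitated $k$-median up to a constant factor. That problem asks to open at most $k$ centers and assign at most $u$ clients to each, minimizing the total distance. Whether it has a polynomial-time constant-factor approximation is a long-standing question~\cite{CGTS,Li15,Adamczyk}. The obstacle is that rounding a local cluster leaves a small surplus or deficit of mass. These remainders must be combined at larger distances, where they leave further remainders. Extra capacity or extra centers stop the cascade. Without them, known methods pay once for each of logarithmically many scales.

We resolve the question affirmatively. The contributions are the following.
\begin{itemize}[leftmargin=1.25em]
\item \textbf{A constant factor without violation.} Theorem~\ref{thm:main} gives a deterministic polynomial-time $O(1)$-approximation for uniform capacitated $k$-median in every metric, with soft or hard capacities.
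\item \textbf{Rounding modulo one.} Theorem~\ref{thm:mod} resolves the remainders at all scales with a constant total loss. What is left is dominated pointwise by the guessed unused capacity.
\item \textbf{Equal-size $k$-means.} Theorem~\ref{thm:power} gives a constant factor for exactly balanced clustering under every fixed power of the distance.
\item \textbf{Global guarantees for balanced factors.} Corollary~\ref{cor:ds} transfers both results to \eqref{eq:factor}--\eqref{eq:marginals}, with arbitrary marginals and with the rank as part of the input.
\end{itemize}

Section~\ref{sec:method} states the results, sketches the two rounding steps, and derives the main theorem from them. The appendices contain all remaining proofs.

\section{Related Work}
\label{sec:related}
\subsection{Doubly stochastic clustering and low-rank transport}
DS normalization and low-rank DS decomposition are developed in~\cite{Zass,Yang}. Factored couplings were introduced in~\cite{Forrow} and optimized by mirror descent in~\cite{Scetbon}. A uniform latent mass is used in hierarchical OT solvers~\cite{HiRef}. Schmidt, Halmos, and Raphael~\cite{Schmidt} reduce low-rank OT to clustering by registering the two marginals with an optimal plan. Corollary~\ref{cor:ds} uses their registration idea. The new ingredient is the clustering algorithm under a mass constraint.

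\subsection{Capacitated clustering}
Uncapacitated $k$-median and $k$-means have small constant ratios~\cite{Byrka26,Anand}. With capacities, the natural linear program has an unbounded gap, and earlier constant-factor algorithms relax a constraint~\cite{CGTS,KPR}. Li~\cite{Li15} reduced the number of centers to $(1+\varepsilon)k$. The capacity violation was reduced to $1+\varepsilon$ in~\cite{BRU,DL}. Without violation, tree embeddings give $O(\log k)$~\cite{Adamczyk}, and constant ratios are available in time exponential in $k$~\cite{Adamczyk,CL}. Table~\ref{tab:compare} summarizes these guarantees. We know of no earlier polynomial-time constant factor, even for clusters of equal size.

\begin{table}[t]
\centering
\caption{Guarantees for uniform capacitated $k$-median.}
\label{tab:compare}
\small
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lcccc}
\toprule
Source & Ratio & Centers & Capacity & Time\\
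\midrule
\cite{Li15} & $O_\varepsilon(1)$ & $(1+\varepsilon)k$ & $u$ & poly.\\
\cite{BRU,DL} & $O_\varepsilon(1)$ & $k$ & $(1+\varepsilon)u$ & poly.\\
\cite{CL} & $3+\varepsilon$ & $k$ & $u$ & exp.\ in $k$\\
\cite{Adamczyk} & $O(\log k)$ & $k$ & $u$ & poly.\\
\textbf{This work} & $O(1)$ & $k$ & $u$ & poly.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Rounding, moat growing, and local search}
We use the round-or-cut method of Carr et al.~\cite{Carr}. Deriving valid inequalities from a partial flow and a minimum cut follows the approach of An, Singh, and Svensson~\cite{ASS} to capacitated facility location. Our growth processes are the moats of~\cite{AKR,GW}, and Lemma~\ref{lem:forest} is a rent-or-buy form of their degree argument. Lemma~\ref{lem:basic}(ii) is Li's soft-to-hard reduction~\cite{Li15}. The Lagrangian search follows~\cite{JV}, and Lemma~\ref{lem:ls} adapts the local-search analyses of~\cite{KPR,Arya,GT}. We prove all the variants that we need.

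\section{Proposed Method}
\label{sec:method}
\subsection{Capacitated clustering model}
Let $(X,d)$ be an $n$-point metric space. We identify vectors on $X$ with signed measures, write $\mu(S)=\sum_{v\in S}\mu_v$, and let $\delta_v$ be a unit mass at $v$. Demands $w\ge0$ are measured in units of the capacity, and $k\ge w(X)$.

A \emph{solution} is a vector $z\in\Z_+^X$ with $z(X)\ge w(X)$. It opens $z_v$ centers at $v$. For a positive integer $p$, its cost is
\[
c_p(z)=\min\Big\{\sum_{u,v}\pi_{uv}d(u,v)^p:
\pi\ge0,\ \pi\ones=w,\ \pi^\top\ones\le z\Big\}.
\]
Let $\OPT_p=\min\{c_p(z):z(X)\le k\}$. We omit the subscript when $p=1$. Demands and costs are rational, and polynomial time refers to $k$ and the input length.

\begin{theorem}[Constant-factor capacitated $k$-median]
\label{thm:main}
There are an absolute constant $C$ and a deterministic polynomial-time algorithm that returns a solution $z$ with
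\[
z(X)\le k,\qquad c(z)\le C\cdot\OPT .
\]
A constant ratio also holds with hard capacities: the centers are chosen from a given set of facilities, each is opened at most once, and each serves at most $u$ unsplit unit clients.
\end{theorem}

\subsection{Flow description of solutions}
An edge is a pair of distinct points of $X$. A flow is an antisymmetric function $f$ on $X\times X$, with $\dv f(v)=\sum_u f(v,u)$ and cost $\ip d{|f|}=\sum_ed_e|f_e|$. If $\mu(X)=0$, let $\|\mu\|$ be the least cost of a flow with divergence $\mu$. Writing $s$ for the unused capacity gives
\begin{equation}
\label{eq:signed}
c(z)=\min\{\|w+s-z\|:s\ge0,\ s(X)=z(X)-w(X)\}.
\end{equation}
We use \eqref{eq:signed} to define $c(z)$ also for integer vectors with negative entries. The notation $\lesssim$ hides absolute constants.

\begin{lemma}[Elementary operations]
\label{lem:basic}
Each of the following can be computed in polynomial time.
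\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Given $z\in\Z^X$ with $z(X)\ge w(X)$, a solution $z'$ with $z'(X)=z(X)$ and $c(z')\le2c(z)$.
\item Given solutions $z_1,z_2$, a solution $z'\le z_2$ with $z'(X)\le z_1(X)$ and $c(z')\le2c(z_1)+c(z_2)$.
\item Given solutions $z'\le z_2$ and $\vartheta\in[0,1]$ with $k=\vartheta z'(X)+(1-\vartheta)z_2(X)$, a solution with $k$ centers and cost at most $\vartheta c(z')+(1-\vartheta)c(z_2)$.
\end{enumerate}
In (ii) and (iii), the time is also polynomial in the numbers of centers.
\end{lemma}

The algorithm guesses the edge loads $x$ and the unused capacity $\sigma$ of an optimal solution. Let $\mathcal P$ be the set of pairs $(x^*,\sigma^*)$ for which there are $z^*\in\Z^X$, a vector $s^*$, and a flow $f^*$ with
\begin{equation}
\label{eq:true}
w+s^*-z^*=\dv f^*,\quad |f^*|\le x^*,\quad 0\le s^*\le\sigma^*.
\end{equation}
Fix a point $v_0$. For a budget $B>0$, the guesses range over
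\[
\begin{aligned}
\mathcal K_B=\{(x,\sigma)\ge0:\;&\ip dx\le B,\ \sigma_{v_0}\ge\tfrac14,\\
&\sigma(X)\le k-w(X)+\tfrac12\}.
\end{aligned}
\]
A \emph{cut} is a linear inequality that holds on $\mathcal P$ and fails at the current guess.

\subsection{Rounding modulo one}
Integer amounts of mass need not be transported, because centers can be relocated instead. The first step exploits this freedom.

\begin{theorem}[Rounding modulo one]
\label{thm:mod}
Given $(x,\sigma)\in\mathcal K_B$, one can compute in polynomial time either a cut, or $z_0\in\Z^X$, a signed measure $\zeta$, and a flow $f_0$ with
\[
w-z_0-\zeta=\dv f_0,\qquad |\zeta|\le10\sigma,\qquad \ip d{|f_0|}\lesssim B .
\]
\end{theorem}

\emph{Proof sketch.}
Clusters grow at geometrically increasing scales wherever $x$ is dense. Growth shortens the edges, so the volume that pays for one scale is unavailable to the next. Where $x$ is sparse, the remainders can nearly be routed within capacity $8x$, or else a minimum cut yields a violated inequality. The other moves use the forest built by the growth, where each edge flow is reduced modulo one. Appendix~\ref{app:mod} gives the proof.

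\subsection{Lagrangian completion}
The second step resolves $\zeta$. It loses a constant factor in the cost and no factor in the number of centers.

\begin{theorem}[Lagrangian completion]
\label{thm:lmp}
There is an absolute constant $C_0$ with the following property. Given $(x,\sigma)\in\mathcal K_B$ and $\lambda>0$, one can compute either a cut or a solution $z$ with
\begin{equation}
\label{eq:lmp}
c(z)+\lambda\big(z(X)-k-\tfrac12\big)\le C_0B.
\end{equation}
The time is polynomial in the input and $\lambda/B$.
\end{theorem}

\emph{Proof sketch.}
We work at a distance scale proportional to $\lambda$. Regions with much unused capacity pay for their own rounding. Other concentrations of $\zeta$ have bounded mass and are solved by enumeration. The remaining demand is so thin that a center can be overloaded only by mass that travels far, and this travel pays for further centers. Local search handles the resulting facility location problem. Appendix~\ref{app:lmp} gives the proof.

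\subsection{Round-or-cut algorithm}
Algorithm~\ref{alg:main} is the oracle for an ellipsoid search over $\mathcal K_B$.

\begin{algorithm}[t]
\caption{Round or Cut}
\label{alg:main}
\begin{algorithmic}[1]
\Require A guess $(x,\sigma)\in\mathcal K_B$. Any cut found is returned at once.
\State Set $\lambda_2=0$, $z_2=\lceil w\rceil$, and $\lambda_1=4C_0B$.
\State Obtain $z_1$ from Theorem~\ref{thm:lmp} at $\lambda_1$.
\While{$\lambda_1-\lambda_2>B/n$}
\State Obtain $z$ from Theorem~\ref{thm:lmp} at $\lambda=(\lambda_1+\lambda_2)/2$.
\State If $z(X)>\lceil w\rceil(X)$, replace $z$ by $\lceil w\rceil$.
\State If $z(X)\le k$, set $(\lambda_1,z_1)=(\lambda,z)$. Otherwise set $(\lambda_2,z_2)=(\lambda,z)$.
\EndWhile
\State Obtain $z'\le z_2$ from Lemma~\ref{lem:basic}(ii), and add centers of $z_2$ until $z'(X)=z_1(X)$.
\State Return the solution given by Lemma~\ref{lem:basic}(iii).
\end{algorithmic}
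\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The solution $\lceil w\rceil$ has cost zero, so assume that it has more than $k$ centers. Then $\OPT>0$.

Suppose that Algorithm~\ref{alg:main} finds no cut, and let $k_i=z_i(X)$. At $\lambda=4C_0B$, inequality \eqref{eq:lmp} forces $z(X)\le k$. Hence $k_1\le k<k_2\le k+n$ throughout, and both pairs $(\lambda_i,z_i)$ satisfy \eqref{eq:lmp}. In particular, $c(z_2)\le C_0B$. Let $\vartheta=(k_2-k)/(k_2-k_1)$. Averaging the two inequalities with weights $\vartheta$ and $1-\vartheta$ gives
\[
\vartheta c(z_1)\le C_0B+\lambda_1/2+(\lambda_1-\lambda_2)(k_2-k)\lesssim B.
\]
The output has $k$ centers and cost at most $2\vartheta c(z_1)+c(z_2)\lesssim B$.

Let $B\ge2\OPT$, and let $f,s$ describe an optimal solution. The point $(|f|,s+\frac14\delta_{v_0})$ is a corner of a cube in $\mathcal P\cap\mathcal K_B$ with side $\min\{B/(2\sum_ed_e),1/(4n)\}$. No cut removes a point of this cube, and $\mathcal K_B$ is bounded. The central-cut ellipsoid method~\cite{GLS} therefore reaches a guess without a cut in polynomially many steps. We run it for that many steps on increasing powers of two $B$, starting from a lower bound on $\OPT$ of polynomial bit length. The first success has $B\le4\OPT$.

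For hard capacities, let $w$ count the clients divided by $u$, and let $z_F$ count the facilities. Both $u\OPT$ and $u\,c(z_F)$ are lower bounds on the optimum. Apply Lemma~\ref{lem:basic}(ii) to the computed solution and $z_F$. Flow integrality then gives an unsplit assignment.
\end{proof}

\subsection{Equal-size clusters and powers of the distance}
\begin{theorem}[Balanced $k$-means]
\label{thm:power}
Fix a positive integer $p$ and suppose that $w(X)=k$. A solution with $k$ centers and $c_p(z)\le C_p\OPT_p$ can be computed in deterministic polynomial time, where $C_p$ depends only on $p$.
\end{theorem}

In Euclidean space, restricting centers to data points loses at most a factor two for $p=2$. The theorem therefore covers the usual $k$-means objective with clusters of size $n/k$.

\emph{Proof sketch.}
We merge demand into hubs of mass at least $1/2$ and apply Theorem~\ref{thm:main} to the shortest-path closure of $d^p$. The resulting flow is rearranged so that every hub carries a bounded amount. A long route can then be replaced by short routes that displace the mass of the hubs along it. Appendix~\ref{app:power} gives the proof.

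\subsection{Application to shared-marginal factors}
Let $a,b\ge0$ be measures on $X$ with the same total mass $M>0$, and let $u\ge M/k$. Columns with $g_t=0$ are omitted from \eqref{eq:factor}.

\begin{corollary}[Global approximation with bounded latent mass]
\label{cor:ds}
Consider minimizing $\sum_{i,j}d(i,j)^pW_{ij}$ subject to \eqref{eq:factor}, \eqref{eq:marginals}, and $g\le u\ones$. Exactly feasible factors within a constant factor of the optimum can be computed in polynomial time if $p=1$, or if $p$ is fixed and $u=M/k$. For $a=b=\ones$, the output is a symmetric DS matrix.
\end{corollary}

\begin{proof}
Put $w=a/u$. Every feasible $W$ couples $a$ and $b$, so its cost is at least the optimal transport cost $\mathrm{OT}$. Its cost also equals
\[
\sum_t\sum_j\frac{V_{jt}}{g_t}\sum_iU_{it}d(i,j)^p
\ge\sum_t\min_j\sum_iU_{it}d(i,j)^p,
\]
which is at least $u\OPT_p$.

Let $z$ come from Theorem~\ref{thm:main} or~\ref{thm:power}, and let $U$ be its assignment of $a$ to the $k$ centers. Let $P$ be an optimal coupling of $a$ and $b$, and set $V=P^\top\diag(a)^{-1}U$, omitting points with $a_i=0$. These factors are feasible. The coupling $W$ moves mass to a center, back to a point assigned to that center, and then along $P$. Its cost is at most $3^{p-1}(2u\,c_p(z)+\mathrm{OT})$. If $a=b$, take $P=\diag(a)$, so that $V=U$.
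\end{proof}

\subsection{Complexity}
Theorem~\ref{thm:mod} uses $O(1+\log_+(n\diam X/B))$ phases and polynomially many flow computations. Each guess requires $O(\log n)$ calls to Theorem~\ref{thm:lmp}. Each call makes $O(n^2)$ local-search moves and enumerates integer vectors of bounded $\ell_1$ norm. The exponent of the running time is large, but it does not depend on $k$, the capacity, or the metric.

\section{Discussion}
\label{sec:discussion}
The result concerns what is possible in polynomial time. The constants are large and unoptimized, and we report no experiments. A monotone feasible method, such as mirror descent with the projection of~\cite{Hu}, is the natural way to refine the output, provided the bound on $g$ is also enforced. Corollary~\ref{cor:ds} treats transport costs and does not cover the observed-edge least-squares loss of~\cite{Hu}.

Two cases remain outside the proof. Reduction modulo one needs a common capacity, so nonuniform capacities are not covered. For $p>1$, the reduction to hubs needs every cluster to be full, so capacitated $k$-means with spare capacity is not covered either.

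\section{Conclusion}
\label{sec:conclusion}
Uniform capacitated $k$-median and equal-size $k$-means admit polynomial-time constant-factor approximations that respect both the number of clusters and their sizes. Consequently, bounding the latent mass of a shared-marginal factorization is compatible with a global guarantee at every rank.

\appendices

\section{Proof of the elementary operations}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Minimize $\|z-z'\|$ over $z'\ge0$ with $z'(X)=z(X)$. This is a minimum-cost flow problem with integer supplies, so it has an integer optimum. The vector $w+s$ from \eqref{eq:signed} is feasible. Hence $\|z-z'\|\le c(z)$ and $c(z')\le2c(z)$.

(ii) Give each center of $z_1$ its optimal load, which is at most one. These loads can be transported into the capacities $z_2$ at cost at most $c(z_1)+c(z_2)$. Take an optimal vertex of this transportation problem, and let $z'_v$ be the ceiling of the amount received by $v$. The support is a forest. Each tree has at most one unsaturated receiver, since otherwise flow could be pushed in both directions between two of them. The sum of $z'$ over a tree is thus the ceiling of its total load. This is at most the number of centers of $z_1$ in the tree.

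(iii) Let $z\ge z'$, $m_v=z_v-z'_v$, and $m=\sum_vm_v>0$. Decompose the change from an optimal assignment for $z$ to one for $z'$ into alternating cycles and paths. Each path leads from a point whose load decreases to a point whose load increases. Each piece is feasible for $z$, so its cost is nonnegative. If $m_v>0$, applying a fraction $1/m_v$ of the paths that start at $v$ leaves a load of at most $z_v-1$ there. Averaging with weights $m_v/m$ gives such a $v$ with
\[
c(z-\delta_v)\le c(z)+\big(c(z')-c(z)\big)/m .
\]
Start from $z_2$ and repeat the cheapest such removal until $k$ centers remain. The bound follows by induction.
\end{proof}

\section{Proof of the theorem on rounding modulo one}
\label{app:mod}
\subsection{Growth processes}
A \emph{growth process} maintains a partition of $X$ into clusters, initially singletons, and residual lengths $\ell_e$, initially $d_e$. At each time some clusters are active. An edge between two clusters shrinks at a rate equal to the number of its active ends. When it reaches length zero, it joins a forest and the two clusters merge. Edges inside a cluster have $\ell_e=0$.

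Let $\partial S$ be the set of edges leaving $S$, let $y_S$ be the time for which $S$ is an active cluster, and put $Y(M)=\sum_{S\subseteq M}y_S$. Every edge satisfies $\sum_{S:e\in\partial S}y_S\le d_e$, with equality on forest edges. Each cluster is spanned by a subtree, so a forest path meets each $\partial S$ at most twice. Thus every cluster $M$ satisfies
\begin{equation}
\label{eq:diam}
\diam M\le2Y(M).
\end{equation}
Let $\theta(u,v)$ be the time at which $u$ and $v$ enter a common cluster.

\begin{lemma}[Routing on the forest]
\label{lem:forest}
Let $M$ be a final cluster. Route amounts $a_i\ge0$ between pairs $u_i,v_i\in M$ along the forest, and let $L_e$ be the total amount on $e$. Then
\[
\sum_ed_e\min\{1,L_e\}\le2Y(M)+2\sum_ia_i\theta(u_i,v_i).
\]
\end{lemma}

\begin{proof}
The left side is the time integral of $\sum_{S\text{ active}}\sum_{e\in\partial S}\min\{1,L_e\}$. Fix a time $\theta$, contract the current clusters in the tree of $M$, and let $N$ be the number of active ones. All leaves of the minimal subtree connecting them are active, so their degrees in this subtree sum to at most $2N$.

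Every other edge at an active cluster leads to a branch with no active cluster, and these branches are disjoint. A pair that uses such an edge has an endpoint in the branch and has $\theta(u_i,v_i)>\theta$. The integrand is therefore at most $2N+2\sum_{i:\theta(u_i,v_i)>\theta}a_i$. Integration proves the claim.
\end{proof}

To \emph{grow} a family $H$ of clusters for time $t$ means to keep active all clusters that contain a member of $H$. A cluster $A$ is then absorbed at time $\ell(H,A)$, its residual shortest-path distance from $H$. An edge between $A$ and $A'$ either becomes internal or loses length $(t-\ell(H,A))_++(t-\ell(H,A'))_+$. In particular, growing more clusters, or growing for longer, can only decrease each residual length.

The potential $\Psi=\sum_ex_e\ell_e$ is initially at most $B$. It decreases at a rate of at least $\sum_{S\text{ active}}x(\partial S)$.

\subsection{The hierarchy}
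Each cluster is labeled \emph{hot} or \emph{cold}. For cold clusters $A,A'$, let $\dist(A,A')$ be their residual distance along paths through cold clusters only. Define
\[
\vol(A,t)=\sum_{A'\text{ cold}}\ \sum_{e\in\partial A'}x_e\min\{\ell_e,(t-\dist(A,A'))_+\}.
\]
Put $\kappa=1/2000$. The state is \emph{$T$-sparse} if
\[
\vol(A,t)\le\kappa t\qquad\text{for all cold $A$ and all $0<t\le T$}.
\]
Letting $t\to0$ shows that then $x(\partial A)\le\kappa$ for cold $A$.

Initially all singletons are hot. Let $T_i=(3/2)^iB/n$. Phase $i\ge1$ has three steps, with $T=T_i$.
\begin{enumerate}[leftmargin=1.5em]
\item Call a cold cluster $A$ \emph{dense} if $\vol(A,t)>\kappa t$ for some $t\le T$. Choose a maximal family of dense clusters with pairwise $\dist\ge2T$. Label these \emph{seeds} hot.
\item Grow all hot clusters for time $3T$. The grown clusters are hot.
\item Call a hot cluster $A$ \emph{isolated} if every other hot cluster is at residual distance greater than $6T$. Let $\Lambda_A(t)$ be the decrease of $\Psi$ that growing $A$ alone for time $t$ would cause. Call $A$ \emph{quiet} if it is isolated and $\Lambda_A(3T)\le\kappa T/4$.

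Grow each quiet $A$ for a time $t_A$ maximizing $\Lambda_A(t)-\kappa t/4$ on $[0,3T]$, and label it cold. Concurrently, grow the other hot clusters for a common time in $[0,T]$ that minimizes the sum of $x(\partial S)$ over the resulting hot clusters.
\end{enumerate}
The function $\Lambda_A$ is nondecreasing, right-continuous, and piecewise linear, with $\Lambda_A(0)=0$. Hence $t_A$ exists and $t_A\le T$. Each phase lasts at most $4T_i$, so phase $i$ ends by time $12T_i$.

We stop after the first phase with $T_i\ge\diam X$. In that phase, Step~2 leaves either no hot cluster or the single quiet cluster $X$. All final clusters are therefore cold.

Let $\mathcal L$ consist of the singletons, with scale $T_M=0$, and of the grown clusters $M$ at the end of each phase $i$, with scale $T_M=T_i$. A set that occurs in several phases is listed each time. The \emph{children} of a member from phase $i$ are the clusters inside it at the start of that phase, with the labels they had then. Each child is identified with its latest earlier listing. Let $N_i$ be the number of hot clusters after Step~1 of phase $i$.

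\begin{lemma}[One budget for all scales]
\label{lem:hierarchy}
The state after phase $i$ is $T_i$-sparse. Moreover,
\[
\sum_iT_iN_i+Y(X)+\sum_{M\in\mathcal L}T_M\big(1+x(\partial M)\big)\lesssim B .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: sparsity.}
Let $A$ be newly cold. Growing it for a further time $t\le2T$ would decrease $\Psi$ by at most $\kappa t/4$, by the choice of $t_A$. Each edge occurs at most twice in $\vol$, so $\vol(A,t)\le\kappa t/2$. The other clusters grown in this phase remain farther than $4T$ from $A$, and their growth cannot increase this volume.

Now take any cold $A'$ and $t\le T$. If $\dist(A',A)<t$ for a newly cold $A$, then
\[
\vol(A',t)\le\vol(A,2t)\le\kappa t.
\]
Otherwise all paths counted in $\vol(A',t)$ run through clusters that stayed cold throughout the phase. Edges between such clusters did not change, and other edges only shrank. Thus $\vol(A',t)$ is at most its value at the start of the phase. Every dense cluster was within $2T$ of a seed and has been absorbed. Hence $A'$ was not dense, and $\vol(A',t)\le\kappa t$.

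\textbf{Step 2: the number of hot clusters.}
Let $\Delta_i$ be the decrease of $\Psi$ in phase $i$, so that $\sum_i\Delta_i\le B$. Suppose phase $i$ has $s_i$ seeds. It starts in a $T_{i-1}$-sparse state, so each seed has $\vol(A,T_i)>2\kappa T_i/3$. The open $T_i$-balls of the seeds are disjoint, and growth removes all the length counted in these volumes. Hence $s_iT_i\lesssim\Delta_i$.

After the growth for time $3T_i$, suppose there are $H_i$ hot clusters, of which $b_i$ are isolated but not quiet. These $b_i$ clusters grow for at least $3T_i$ in the next phase. Each edge contributes to at most two of their quantities $\Lambda_A(3T_i)$. Hence $b_iT_i\lesssim\Delta_i+\Delta_{i+1}$.

Every nonisolated hot cluster merges with another one in the next phase. Therefore
\[
H_{i+1}\le\tfrac12H_i+b_i+s_{i+1},\qquad N_{i+1}\le H_i+s_{i+1},
\]
and $H_1\le N_1=n$. Multiplying by $T_{i+1}$ and summing gives
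\[
\sum_iT_iH_i\le\tfrac34\sum_iT_iH_i+O(B).
\]
It follows that $\sum_iT_iN_i\lesssim B$. This also bounds $Y(X)\le4\sum_iT_iN_i$ and $\sum_MT_M$.

\textbf{Step 3: boundaries.}
A newly cold member has $x(\partial M)\le\kappa$. Consider the members that remain hot after phase $i$. By the choice of their common growth time, $T_i\sum x(\partial M)$ is at most the decrease of $\Psi$ that the full time $T_i$ would have caused. They continue to grow in the next phase, so this decrease is at most $\Delta_i+\Delta_{i+1}$. Summing over $i$ completes the proof.
\end{proof}

\subsection{Routing between cold clusters}
The cuts come from the following fact: a thinly spread nonnegative measure is far from every integer vector.

\begin{lemma}[Gathering inequality]
\label{lem:gather}
Let $R$ be a finite metric space, possibly with infinite distances, and let each edge of a multigraph on $R$ have length $\ell_e$ at least the distance between its ends. Suppose $\nu\ge0$ has mass at most $1/4$ in every open ball of radius $\rho>0$. If $\nu-D=\dv h+\xi$ with $D\in\Z^R$, then
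\[
\nu(R)\le4E,\qquad E:=\|\xi\|_1+\sum_e\min\{1,\ell_e/\rho\}|h_e|.
\]
\end{lemma}

\begin{proof}
Regard $E$ as the cost of the pair $(h,\xi)$. Changing $D$ into a nonnegative vector at least cost is a flow problem with integer supplies, and $\nu$ is reached at cost $E$. Hence there is an integer $D'\ge0$ such that $\nu-D'$ has a representation of cost at most $2E$. Pair this representation with the function $\min\{1,\dist(\cdot,\operatorname{supp}D')/\rho\}$ and with the constant $-1$. We obtain
\[
\nu(R)-\tfrac14D'(R)\le2E,\qquad D'(R)-\nu(R)\le2E.
\]
Thus $\nu(R)\le10E/3$.
\end{proof}

For a cluster $A$, let $\omega_A\in[-\frac12,\frac12]$ be congruent to $w(A)$ modulo one.

\begin{lemma}[Routing or separation]
\label{lem:cold}
Let $\mathcal X$ be a family of cold clusters in a $T$-sparse state, and let $B_{\mathcal X}$ be the sum of $d_ex_e$ over edges joining two of its members. One can compute either a cut, or a flow $F$ on $\bigcup_{A\in\mathcal X}\partial A$ and numbers $\gamma_A$ such that $|F|\le8x$, $|\gamma_A|\le8\sigma(A)$, and
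\[
\sum_{A\in\mathcal X}|\mu_A|\lesssim B_{\mathcal X}/T,\qquad
\mu_A:=\omega_A-\dv F(A)-\gamma_A.
\]
\end{lemma}

\begin{proof}
Choose $F,\gamma$ within these bounds to minimize $\sum|\mu_A|$. We bound the positive part of $\mu$. The negative part is handled by reversing all signs.

Let $\mathcal A\subseteq\mathcal X$ consist of the clusters reachable from $\{\mu>0\}$ inside $\mathcal X$ along edges with spare forward capacity. By optimality, $\mu\ge0$ on $\mathcal A$, every edge leaving $\bigcup\mathcal A$ carries $8x_e$ outward, and $\gamma_A=8\sigma(A)$ on $\mathcal A$.

For $A\in\mathcal A$, let $\beta_A$ be $\sigma(A)$ plus the $x$-weight of the edges from $A$ to the complement of $\bigcup\mathcal A$. Define $\beta^*_A$ in the same way from $(x^*,\sigma^*)$. Let $F'$ be the restriction of $F$ to edges between members of $\mathcal A$. Then
\begin{equation}
\label{eq:nu}
\nu_A:=\omega_A-\dv F'(A)=\mu_A+8\beta_A\ge0 .
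\end{equation}
Let $\rho$ be the least radius of a closed $\dist$-ball in $\mathcal A$ with $\nu$-mass greater than $1/4$, capped at $T/3$. We choose a family $R\subseteq\mathcal A$ below. For an edge between members of $\mathcal A$, put $\alpha_e=\min\{1,\ell_e/\rho\}$ if both ends are in $R$, and $\alpha_e=1$ if exactly one is. Put $\alpha_e=0$ on all other edges.

Sum \eqref{eq:true} over each cluster of $R$. Modulo integers, $\nu|_R$ equals $\dv h+\xi$, where $h=f^*-F'$ on edges inside $R$, and $\xi$ collects $s^*$ and the remaining edges. For $\rho>0$, Lemma~\ref{lem:gather} shows that
\begin{equation}
\label{eq:valid}
\nu(R)\le4\beta^*(R)+4\sum_e\alpha_e(x_e^*+8x_e)
\end{equation}
holds on $\mathcal P$. If \eqref{eq:valid} fails at $(x,\sigma)$, it is a cut. Otherwise \eqref{eq:nu} gives $4\beta(R)\le\nu(R)/2$, and hence
\begin{equation}
\label{eq:nubound}
\nu(R)\le72\ip\alpha x .
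\end{equation}

If $\rho=T/3$, take $R=\mathcal A$. Then \eqref{eq:nubound} gives $\mu(\mathcal A)\le216B_{\mathcal X}/T$, as required. In the other two cases we show that \eqref{eq:nubound} fails, so a cut is found.

If $0<\rho<T/3$, let $A$ be the center of a ball that defines $\rho$. Let $R$ be the closed ball in $\mathcal A$ about $A$ of radius $t\in[\rho,2\rho]$. Edges inside $R$ contribute at most $\vol(A,3\rho)/\rho\le3\kappa$ to $\ip\alpha x$. For uniform $t$, the crossing edges contribute at most $\vol(A,2\rho)/\rho\le2\kappa$ in expectation. The best $t$ gives $72\ip\alpha x\le360\kappa<1/4<\nu(R)$.

If $\rho=0$, take $R=\{A\}$ with $\nu_A>1/4$. Since $\nu_A\le\frac12+8\kappa<\frac34$, its distance from $\Z$ is at least $\nu_A/4$. Thus \eqref{eq:valid} is again valid. Here $\ip\alpha x\le\kappa$, so \eqref{eq:nubound} fails.
\end{proof}

\subsection{Assembling the flow}
\begin{proof}[Proof of Theorem~\ref{thm:mod}]
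Add to $\mathcal L$ a top member $X$ whose children are the final clusters. Call a member \emph{wet} if $\sigma(M)\ge1/4$, and \emph{dry} otherwise. A wet member without a wet child is a \emph{drain}. Drains are disjoint, and $\{v_0\}$ is one of them. Choose a root $r_M\in M$, taking the root of a wet child when there is one. The root of a wet member is then the root of a drain.

Starting from $w$, we move signed amounts of mass and track the result modulo one. Some mass is \emph{deposited}, and the deposits form $\zeta$. Members are processed from the bottom up, with the following invariant. After a dry member $M$ is processed, it holds $w(M)$ at its root and zero elsewhere. After a wet member is processed, its undeposited mass lies at roots of drains. Singletons satisfy the invariant at the start.

To process $M$, apply Lemma~\ref{lem:cold} to its dry cold children. For a member from phase $i$, use the state at the start of that phase and $T=T_{i-1}$. For the top member, use the final state and the final $T\ge\diam X$. If no cut is found, make these moves in order.
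\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For an edge $uv$ joining children $A\ni u$ and $A'\ni v$, move $F(u,v)$ from $r_A$ to $u$, then to $v$, and then to $r_{A'}$.
\item From the root of each dry cold child $A$, move to $r_M$ the amount $\mu_A$ and the amounts that $F$ would send from $A$ out of $M$.
\item From the root of each dry hot child, move its residue in $[-\frac12,\frac12]$ to $r_M$.
\item If $M$ is dry, move each $\gamma_A$ from $r_A$ to $r_M$. If $M$ is wet, spread $\gamma_A$ from $r_A$ over $A$ in proportion to $\sigma$ and deposit it.
\end{enumerate}
These moves clear the roots of all dry children and send nothing out of $M$, so they preserve the invariant. At the end, spread the residue in $[-\frac12,\frac12]$ at the root of each drain over that drain, in proportion to $\sigma$, and deposit it. All undeposited mass is now integral. Dry children of wet members are disjoint, so $|\zeta|\le8\sigma+2\sigma$.

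Two kinds of moves are routed directly. The steps from $u$ to $v$ in (a) cost at most $8B$, because each edge joins two children of exactly one member. The moves (b) of the top member involve only $\mu$ and cost $O(B)$, because $T\ge\diam X$. The top member is wet and has no hot children.

Every other move stays inside a member $M$ of $\mathcal L$ below the top, and its endpoints satisfy $\theta\le12T_M$. We route it along the forest. The total absolute amount charged to $M$ consists of
\begin{itemize}[leftmargin=1.25em]
\item at most $16x(\partial M)$ for its boundary edges, in its own step (b) and in its parent's step (a);
\item $\sum|\mu_A|\lesssim B_{\mathcal X}/T_M$, where the quantities $B_{\mathcal X}$ sum to at most $B$ over all members;
\item at most $1/2$ for each hot child, of which phase $i$ has at most $N_i$;
\item $O(1)$ for the moves (d) and the final deposits.
\end{itemize}
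Lemmas~\ref{lem:forest} and~\ref{lem:hierarchy} now give $\sum_ed_e\min\{1,L_e\}\lesssim B$.

Subtract the nearest integer from the net flow on each forest edge. The remaining flow has absolute value at most $\min\{1,L_e\}$, and the divergence changes by an integer vector. Let $f_0$ be this flow plus the direct moves. Then $\ip d{|f_0|}\lesssim B$, and $z_0=w-\zeta-\dv f_0$ is integral.
\end{proof}

\section{Proof of the Lagrangian completion theorem}
\label{app:lmp}
\subsection{Facility location with capacitated sinks}
Consider demands in $X$, sinks with finite or infinite capacities, a set $X'\subseteq X$ of candidate facilities, and penalties $q_v\ge0$ for $v\in X'$. For $S\subseteq X'$, let $\Phi(S)$ be $q(X'\setminus S)$ plus the least cost of sending the demands to the sinks and to uncapacitated facilities at $S$. All demands lie in $X'$, so $\Phi(X')=0$.

\begin{lemma}[Local search at half price]
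\label{lem:ls}
For $\eta>0$, one can compute in time polynomial in the input and $\eta/B$ a set $S$ such that, for all $O\subseteq X'$,
\[
\Phi(S)+\eta|S|\le7\Phi(O)+\eta|O|+B .
\]
\end{lemma}

\begin{proof}
Start from $S=X'$. Add, delete, or swap one facility whenever this decreases $\Phi(S)+\eta|S|/2$ by more than $\epsilon=B/(3n)$. There are at most $\eta n/\epsilon$ moves.

Fix $O$ with $\Phi(O)$ finite, and treat the facilities of $S$ and $O$ as distinct copies. Decompose the change from the optimal assignment for $S$ to that for $O$ into alternating paths and cycles. A piece $P$ removes cost $S_P$ and adds cost $O_P$. A path starts at a facility of $S$ or a sink, and ends at a facility of $O$ or a sink. Any collection of pieces respects the sink capacities. By optimality, $O_P\ge S_P$ for cycles and for paths that end at sinks.

If $S\ne\emptyset$, map each $o\in O$ to a nearest point $\psi(o)\in S$. A path of mass $a$ from $s$ to $o$ satisfies
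\[
a\,d(o,\psi(o))\le a\,d(o,s)\le S_P+O_P.
\]
Applying it and forwarding its mass to $\psi(o)$ therefore costs at most $2O_P$.

Suppose $n_0$ points of $S$ have no preimage. Such a point $s$ is not in $O$. Deleting it raises $\Phi$ by at most $q_s+2\sum_{P\text{ from }s}O_P$. Summing gives
\begin{equation}
\label{eq:lonely}
\eta n_0/2\le2\Phi(O)+n\epsilon .
\end{equation}

If $\psi^{-1}(s)=\{o\}$, swap $s$ for $o$. Apply the paths that end at $o$, and apply and forward the other paths from $s$. The change in $\Phi$ is at most
\[
\sum_{P\text{ to }o}(O_P-S_P)+2\sum_{P\text{ from }s}O_P+q_s1_{s\notin O}-q_o1_{o\notin S}.
\]
For each of the remaining $n_1$ points $o\in O$, add $o$ and apply the paths that end there. The change in $\Phi$ is at most $\sum_{P\text{ to }o}(O_P-S_P)-q_o1_{o\notin S}$. A move that leaves the set $S$ unchanged cannot improve its optimal assignment. Summing the resulting inequalities, together with those for cycles and paths to sinks, gives
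\begin{equation}
\label{eq:swap}
\Phi(S)\le3\Phi(O)+\eta n_1/2+n\epsilon .
\end{equation}
At most $n_1/2$ points of $S$ have several preimages, so $|S|-|O|\le n_0-n_1/2$. Combine this with \eqref{eq:lonely} and \eqref{eq:swap}.
\end{proof}

\subsection{The reduced instance}
Take $z_0,\zeta,f_0$ from Theorem~\ref{thm:mod}. Put $\tau=\lambda/\Gamma$, where the absolute constant $\Gamma$ is fixed at the end. Until then, hidden constants do not depend on $\Gamma$.

Call $v$ \emph{heavy} if its closed $\tau$-ball has $\sigma$-mass greater than $1/20$. Link heavy points at distance at most $5\tau$, and let $Q_j$ be the connected components. For $t\in[\tau,2\tau]$, define the \emph{regions}
\[
X_j=\{v:d(v,Q_j)\le t\}.
\]
Distinct regions are more than $\tau$ apart. Put $\hat d_e=d_e+\tau$ if $e$ leaves a region, and $\hat d_e=d_e$ otherwise. For uniform $t$, an edge leaves a region with probability at most $d_e/\tau$. We may therefore fix $t$ with
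\begin{equation}
\label{eq:dhat}
\ip{\hat d}{x+|f_0|}\le2\ip d{x+|f_0|}\lesssim B .
\end{equation}

Call a region \emph{rich} if $\sigma(X_j)\ge4$, and \emph{poor} otherwise. Its \emph{anchors} are a maximal subset of $Q_j$ with pairwise distances greater than $1300\tau$. Every point of the region is within $1302\tau$ of an anchor.

Suppose a region has at least two anchors. By connectivity, for each anchor and each $m=0,\dots,79$, there is a point of $Q_j$ at distance in $[8m\tau,(8m+5)\tau]$ from that anchor. The $\tau$-balls of all these points are disjoint and lie in $X_j$. Each anchor thus accounts for $\sigma$-mass greater than $4$. Consequently, a poor region has a single anchor $r_j$, and a rich region has at most $\sigma(X_j)/4$ anchors.

Let $R$ be the union of the rich regions, and let $R_0$ be the set of their anchors. Let $X'$ consist of the points outside all regions and the anchors of the poor regions. Outside the regions put $\zeta'=\zeta$. For a poor region, write
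\[
\zeta(X_j)=m_j+\zeta'_{r_j},\qquad m_j\in\Z,\quad|\zeta'_{r_j}|\le\tfrac12 .
\]
Every anchor is more than $\tau$ from all other points of $X'\cup R_0$. Points outside the regions are not heavy. Hence
\begin{equation}
\label{eq:thin}
\sum_{u\in X':\,d(u,v)\le\tau}|\zeta'_u|\le\tfrac12\qquad\text{for all }v\in X'.
\end{equation}

For a poor region and $i\in\{0,1\}$, define the local cost
\begin{equation}
\label{eq:local}
q_j^i=\min\big\{\|\zeta|_{X_j}+s-D-\beta\delta_{r_j}\|+\tau|\beta|\big\}.
\end{equation}
The minimum is over $\beta\in\R$, $s\ge0$, and integer $D$, with $s$ and $D$ supported on $X_j$. We require that $D(X_j)=m_j+i$, that the negative part of $D$ has mass at most $41$, and that the measure inside the norm has total mass zero.

Since $|\zeta|(X_j)<40$, the norm $\|D\|_1$ is bounded by a constant. Thus \eqref{eq:local} is solved in polynomial time by enumeration and linear programming. Taking $D=m_j\delta_{r_j}$ and $s=0$ bounds $q_j^0$. Adding $\delta_{r_j}$ to both $D$ and $s$ compares the two costs. We obtain
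\begin{equation}
\label{eq:qbound}
q_j^1\le q_j^0\lesssim\tau .
\end{equation}

Define $\Phi$ with demands $(\zeta')_+$, sink capacities $(-\zeta')_+$, infinite sinks at $R_0$, and penalties $q_j^0$ at the points $r_j$. All other penalties are zero.

\begin{lemma}[Comparison with true solutions]
\label{lem:compare}
Let $(x^*,\sigma^*)\in\mathcal P$ and $E=\ip{\hat d}{x^*+|f_0|}$. There are $O\subseteq X'$ and $J\ge0$ with
\begin{gather*}
\Phi(O)\lesssim E,\qquad \sum_jq_j^1\lesssim E+\tau J,\\
|O|+J-\zeta'(X')-\sigma^*(X\setminus R)\lesssim E/\tau .
\end{gather*}
\end{lemma}

\begin{proof}
Put $h=f^*-f_0$ and $D^*=z^*-z_0$, so that $\zeta+s^*-D^*=\dv h$. Let $J$ count the poor regions with $D^*(X_j)\notin\{m_j,m_j+1\}$.

\textbf{Step 1: local costs.}
Let $E_j$ be the sum of $\hat d_e|h_e|$ over edges that meet a poor region $X_j$. Then $\sum_jE_j\le2E$. We claim that
\begin{equation}
\label{eq:localbound}
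D^*(X_j)=m_j+i,\ i\in\{0,1\}\quad\Longrightarrow\quad q_j^i\lesssim E_j .
\end{equation}
Let $\beta=\dv h(X_j)$, so that $\tau|\beta|\le E_j$. If $|\beta|>1$, use \eqref{eq:qbound}. Otherwise, the measure $\mu=(\zeta+s^*)|_{X_j}-\beta\delta_{r_j}$ has negative mass at most $41$. Redirecting the edges that leave $X_j$ to $r_j$ shows that $\|\mu-D^*|_{X_j}\|\lesssim E_j$.

Minimize $\|D-D^*|_{X_j}\|$ over differences $D$ of two nonnegative measures on $X_j$ with masses $41+m_j+i$ and $41$. This flow problem has integer supplies, and $\mu$ is feasible. An integer optimum satisfies $\|\mu-D\|\lesssim E_j$, which proves \eqref{eq:localbound}. Together with \eqref{eq:qbound}, this gives the bound on $\sum_jq_j^1$.

\textbf{Step 2: retraction.}
Delete the edges of $h$ inside regions. Move every remaining endpoint in a region to its nearest anchor there. The resulting flow $h'$ on $X'\cup R_0$ has cost $E'\lesssim E$, and on $X'$
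\[
\zeta'+s'-D'=\dv h'.
\]
Here $s'\ge0$ has total mass $s^*(X\setminus R)$, the vector $D'$ is integral, and $D'_{r_j}=D^*(X_j)-m_j$. Edges between $X'$ and $R_0$ are longer than $\tau$, so
\begin{equation}
\label{eq:count}
D'(X')\le\zeta'(X')+\sigma^*(X\setminus R)+E'/\tau .
\end{equation}

\textbf{Step 3: removing negative entries.}
Run a growth process on $X'\cup R_0$ in which $S$ is active exactly when $|h'|(\partial S)\ge1/2$. The time integral of the total boundary flow of the active clusters is at most $E'$. Hence $\sum_Sy_S\le2E'$. Stop at a time in $[0,\tau/8]$ when this total boundary flow is at most $8E'/\tau$. All anchors are still singletons.

In each cluster $M\subseteq X'$, choose a \emph{net}, meaning a maximal subset with pairwise distances greater than $\tau$. If it has $m\ge2$ points, every tree connecting them has length at least $m\tau/2$. Lemma~\ref{lem:forest}, applied to $m-1$ unit amounts, gives such a tree of length at most $2Y(M)+m\tau/4$. Thus $m\le8Y(M)/\tau$.

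Call $M$ \emph{small} if it is inactive and has one net point, and \emph{large} otherwise. At most $16E'/\tau$ clusters are active. Therefore the large clusters have $O(E/\tau)$ net points in total. Their total boundary flow is $O(E/\tau)$, and by \eqref{eq:thin} so is their $|\zeta'|$-mass.

Every cluster in $X'$ satisfies
\[
D'(M)\ge\zeta'(M)-|h'|(\partial M).
\]
For a small cluster, the right side exceeds $-1$, so $D'(M)\ge0$. Summing over the large clusters gives
\[
\sum_{M\text{ small}}D'(M)\le D'(X')+O(E/\tau).
\]
Let the set $O$ consist of the net points of all large clusters and of the small clusters with $D'(M)\ge1$. An anchor counted by $J$ is large or has $D'\ge2$. Thus $|O|+J$ exceeds the last sum by at most $O(E/\tau)$. With \eqref{eq:count}, this proves the count bound.

\textbf{Step 4: transport cost.}
Send each $\zeta'_v$ to the nearest net point in its cluster. Keep the edges of $h'$ between different clusters, moving their endpoints in the same way. By \eqref{eq:diam}, the resulting flow $h''$ has cost at most
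\[
E'+\sum_M\min\{\tau,2Y(M)\}\big(|\zeta'|(M)+|h'|(\partial M)\big)\lesssim E .
\]
Every $v\in X'\setminus O$ satisfies $\dv h''(v)\ge\zeta'_v$. A path decomposition of $h''$ therefore contains a feasible assignment of the demands to $O$ and the sinks. Finally, $r_j\notin O$ implies $D'_{r_j}=0$, so \eqref{eq:localbound} bounds the penalties. Hence $\Phi(O)\lesssim E$.
\end{proof}

\subsection{Lifting the solution}
\begin{lemma}[Lifting]
\label{lem:lift}
From $S\subseteq X'$ with $\Phi(S)$ finite, one can compute $z\in\Z^X$ with $z(X)\ge w(X)$ and
\begin{align*}
c(z)&\le C_1\Big(B+\Phi(S)+\sum_jq_j^1+\tau\sigma(R)\Big),\\
z(X)-w(X)&\le|S|-\zeta'(X')+\tfrac14\sigma(R)+2\Phi(S)/\tau,
\end{align*}
where $C_1$ is absolute.
\end{lemma}

\begin{proof}
Fix an optimal assignment for $S$. We construct $z=z_0+D$.

Let $J_o$ be the mass that $o\in S$ receives from distance greater than $\tau$. By \eqref{eq:thin}, its load is at most $\frac12+J_o$. Put $n_o=\lceil\frac12+J_o\rceil\le1+2J_o$, and put $n_v=0$ for $v\in X'\setminus S$. Outside the regions, set $D_v=n_v$.

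In a rich region, move $\zeta$ to the nearest anchors at cost $O(\tau\sigma(X_j))$. At each anchor, let $D$ be the ceiling of this signed mass plus the mass assigned to it. All assigned mass comes from distance greater than $\tau$. The ceilings add at most $\sigma(R)/4$ in total.

In a poor region, take a minimizer $(s,D,\beta)$ of \eqref{eq:local}, with $i=1$ if $r_j\in S$ and $i=0$ otherwise. Add $(n_{r_j}-i)\delta_{r_j}$ to both $D$ and $s$. Let $\beta'$ be the net mass that the assignment sends out of $r_j$. Feasibility gives $\zeta'_{r_j}-\beta'\le n_{r_j}$, and hence
\[
s(X_j)=n_{r_j}+\beta-\zeta'_{r_j}\ge\beta-\beta'.
\]
If $\beta'\ge\beta$, add $(\beta'-\beta)\delta_{r_j}$ to $s$. Otherwise remove mass $\beta-\beta'$ from $s$. In both cases,
\[
\|\zeta|_{X_j}+s-D-\beta'\delta_{r_j}\|\lesssim q_j^i+\tau|\beta'| .
\]
The terms $\tau|\beta'|$ sum to at most $2\Phi(S)$, because anchors are $\tau$-separated from all other points. The terms with $i=0$ are penalties included in $\Phi(S)$.

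Adding $f_0$, the assignment, and these local flows proves the cost bound. The count bound follows from
\[
z(X)-w(X)=D(X)-\zeta(R)-\sum_jm_j-\zeta'(X'),
\]
since at most $\Phi(S)/\tau$ units travel farther than $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lmp}]
Let $C_2$ be the constant in the bound $\sum_jq_j^1\le C_2(E+\tau J)$. Fix $\Gamma=\max\{2C_1,C_1C_2\}$. Apply Lemma~\ref{lem:ls} with $\eta=\lambda/(C_1+2\Gamma)$, and lift the resulting set $S$ to $z$. Put $G=c(z)+\lambda(z(X)-w(X))$. Lemma~\ref{lem:lift} gives
\begin{align*}
G\le{}&(C_1+2\Gamma)\big(\Phi(S)+\eta|S|\big)-\lambda\zeta'(X')\\
&+C_1B+C_1\sum_jq_j^1+\lambda\sigma(R).
\end{align*}
For any $(x^*,\sigma^*)\in\mathcal P$, compare $S$ with the set from Lemma~\ref{lem:compare}. Since $C_1C_2\tau\le\lambda$,
\[
G\le O(B+E)+\lambda\big(|O|+J-\zeta'(X')\big)+\lambda\sigma(R).
\]
The count bound of that lemma and \eqref{eq:dhat} now give an absolute constant $C_3$ with
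\begin{equation}
\label{eq:final}
G\le C_3\big(B+\ip{\hat d}{x^*}\big)+\lambda\sigma^*(X\setminus R)+\lambda\sigma(R).
\end{equation}
The quantities $G$, $\hat d$, and $R$ were computed from the guess alone. Thus \eqref{eq:final} is an explicit linear inequality in $(x^*,\sigma^*)$ that holds on $\mathcal P$. If it fails at $(x,\sigma)$, return it as a cut. Otherwise $G\le O(B)+\lambda\sigma(X)$, and so
\[
c(z)+\lambda\big(z(X)-k-\tfrac12\big)\lesssim B .
\]
To obtain a nonnegative solution, run this construction with $\lambda/2$ and apply Lemma~\ref{lem:basic}(i). Doubling the inequality gives \eqref{eq:lmp}.
\end{proof}

\section{Proof of the balanced $k$-means theorem}
\label{app:power}
\begin{proof}[Proof of Theorem~\ref{thm:power}]
In this proof, hidden constants depend on $p$.

\textbf{Step 1: hubs.}
Let $\rho_v$ be the least radius of a closed ball about $v$ with $w$-mass at least $1/2$. Each optimal center $o$ receives exactly one unit, at some cost $a_o$. If $v$ sends mass to $o$, Markov's inequality gives $\rho_v\le d(v,o)+(2a_o)^{1/p}$. Hence $\sum_vw_v\rho_v^p\lesssim\OPT_p$.

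Scan the points by increasing $\rho_v$, and make $v$ a hub if there is no hub within distance $2\rho_v$. Move all demand to the nearest hubs, at cost $O(\OPT_p)$. A hub $v$ receives its whole $\rho_v$-ball, so the new demands satisfy $w'_v\ge1/2$. The instance on the hubs has optimum $O(\OPT_p)$, because moving a center to its nearest hub at most doubles its distance from every hub. It suffices to solve this instance.

\textbf{Step 2: a flow modulo one.}
Apply Theorem~\ref{thm:main} to $w'$ in the shortest-path metric generated by $d^p$ on the hubs. Expanding the paths gives a flow $f$ with $w'-\dv f$ integral and $\sum_ed_e^p|f_e|\lesssim\OPT_p$. Cancel cycles and subtract integers. We may then assume that $f$ is supported on a rooted forest and that $|f|\le1/2$. The flow on an edge is determined, modulo one, by the demand below it.

\textbf{Step 3: bounded congestion.}
For each hub $v$, sort its children by decreasing distance from $v$. Split them into consecutive groups $G_1,\dots,G_m$. Each group has total absolute flow at most $1$, and all but the last have at least $1/2$. For $i<m$, reattach the members of $G_i$ to one chosen member of $G_{i+1}$. Do this for all $v$, and recompute the edge flows in $[-\frac12,\frac12]$.

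Each edge length at most doubles. Only the parent edges of the chosen members change their absolute flow. For the chosen member of $G_{i+1}$, the new edge costs at most $2^p$ times the old cost of $G_i$. The total cost thus grows by a factor of at most $2^{p+1}$. The absolute flow at each hub is now at most $\frac12+\frac32+\frac32<4$.

The integer vector $w'-\dv f$ may have negative entries. Find a cheapest directed flow that changes it into a vector $z\ge0$, with inflow at most $4$ at each hub. The reverse of $f$ is feasible, and this network problem has an integer optimum. Adding the two flows gives arc amounts $h_{uv}\ge0$ that carry $w'$ to the solution $z$. They satisfy $\sum h_{uv}d(u,v)^p\lesssim\OPT_p$ and $I_v:=\sum_uh_{uv}\le8$. Also $z(X)=k$.

\textbf{Step 4: from the flow to an assignment.}
Start walks with initial measure $z$. At $v$, a walk stops with probability $w'_v/(w'_v+I_v)\ge1/17$, and it moves to $u$ with probability $h_{uv}/(w'_v+I_v)$. By flow conservation, the total mass of visits to $v$ is $w'_v+I_v$. The walks therefore end with measure $w'$, and they traverse each arc $uv$ backward with total mass $h_{uv}$. Their endpoints define an assignment of $w'$ to $z$.

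For a walk with step lengths $d_1,\dots,d_N$, H\"older's inequality gives
\[
\Big(\sum_id_i\Big)^p\le2^{p-1}\sum_id_i^p\,(N-i+1)^{2p-2}.
\]
Given the first $i$ steps, $N-i$ is dominated by a geometric variable with parameter $1/17$. The assignment thus costs $O(\sum h_{uv}d(u,v)^p)$. Composing it with the move of Step~1 gives $c_p(z)\lesssim\OPT_p$.
\end{proof}

\end{document}
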